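# Minimizing the Probability of Lifetime Drawdown under Concave Consumption: The Limits of the Critical High-Water Mark

Claude

*Autonomous unpublished manuscript*

**Abstract:** An individual with constant hazard rate $\lambda$ invests in a Black-Scholes market to minimize the probability that her wealth falls to a proportion $\alpha\in(0,1)$ of its running maximum before she dies. Under constant consumption, Angoshtari, Bayraktar, and Young found a critical high-water mark: she caps her wealth at its current maximum when that maximum is at most $m^*$, and she lets it grow otherwise. We determine how far this rule extends to concave consumption rates that are $C^2$, are positive at zero wealth, and have a finite safe level. Let $\delta$ be half the squared Sharpe ratio. If $\alpha\ge\delta/(\lambda+\delta)$, then every such rate has a single critical high-water mark. If $\alpha<\delta/(\lambda+\delta)$, then for any closed subset $F$ of a compact interval of positive wealth levels, we construct a smooth, increasing, strictly concave rate under which the maxima in that interval at which capping is optimal are exactly the points of $F$. Without concavity, such examples exist for every $\alpha$.

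**Journal of Economic Literature Classification:** G11 (primary); D14, D81 (secondary).

## 1. Introduction

For an investor who measures losses from her past peak, a new peak has both a benefit and a cost. It helps to pay for her consumption, but it raises the level at which she suffers drawdown. Angoshtari et al. (2016a) resolved this conflict for an individual who consumes at a constant rate and minimizes the probability of *lifetime drawdown*. She should *cap* her wealth at its current maximum $m$ if $m\le m^*$, and she should let the maximum grow if $m$ lies between $m^*$ and the safe level. In practice, consumption rises with wealth, and precautionary saving makes it concave (Carroll and Kimball, 1996). We ask whether an adviser can still describe the decision to cap by one number.

In related work, Chen et al. (2015) show that capping is always optimal when consumption is proportional to wealth and there is no safe level. Angoshtari et al. (2016b) allow a general consumption rate but remove mortality; the optimal strategy then lets the maximum grow. Bayraktar and Young (2007) study lifetime ruin under wealth-dependent consumption and solve a piecewise linear case. Bayraktar and Young (2008) use capping strategies for lifetime ruin when consumption depends on maximum wealth. The closest result to ours is Theorem 5.10 of Angoshtari et al. (2016a). It treats constant consumption and assumes that a singular differential equation has two bounding solutions, which those authors exhibit numerically.

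We consider $C^2$ consumption rates that are positive at zero and have a finite safe level. With $\lambda$ the hazard rate and $\delta$ half the squared Sharpe ratio, the answer depends on how the drawdown proportion $\alpha$ compares with
$$\alpha_c=\frac{\delta}{\lambda+\delta}.$$
If $\alpha\ge\alpha_c$, every concave rate has one critical high-water mark. If $\alpha<\alpha_c$, then within any given compact interval of positive wealth levels, any closed set is the set of capped maxima for some smooth, increasing, strictly concave rate. A Cantor set is one example. The two numerical examples in Angoshtari et al. (2016a) lie on opposite sides of this boundary.

Section 2 describes the model. Section 3 expresses the minimum probability of drawdown through a reflected differential equation. Section 4 proves the positive result, Section 5 constructs the examples, and Section 6 concludes. Two technical lemmas are proved in the appendices.

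## 2. Financial market and probability of lifetime drawdown

The market has a riskless asset with interest rate $r>0$ and a risky asset whose price is a geometric Brownian motion with drift $\mu>r$ and volatility $\sigma>0$. The individual holds the amount $\pi_t$ in the risky asset and consumes at the rate $c(W_t)$. Her wealth and maximum wealth satisfy
$$dW_t=\big(rW_t+(\mu-r)\pi_t-c(W_t)\big)dt+\sigma\pi_t\,dB_t,\qquad M_t=\max\Big[m,\ \sup_{s\le t}W_s\Big],$$
with $W_0=w\le m$. A strategy is admissible if it is progressively measurable and $\int_0^t\pi_s^2\,ds<\infty$ almost surely for every $t$.

**Assumption 2.1.** The function $c$ is Lipschitz and $C^2$ on $[0,\infty)$. There is a *safe level* $w_s\in(0,\infty)$ such that $c(w)>rw$ for $0\le w<w_s$ and $c(w)\le rw$ for $w\ge w_s$.

This assumption holds throughout. Fix $\alpha\in(0,1)$, and let $\tau_\alpha=\inf\{t\ge0:W_t\le\alpha M_t\}$. The time of death $\tau_d$ is independent of the market and exponentially distributed with parameter $\lambda>0$. The minimum probability of lifetime drawdown is
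$$\phi(w,m)=\inf_\pi\mathbf P^{w,m}(\tau_\alpha<\tau_d)=\inf_\pi\mathbf E^{w,m}\big[e^{-\lambda\tau_\alpha}\big].$$
An individual who reaches $w_s$ avoids drawdown by holding only the riskless asset. We work on the domain $\alpha m\le w\le m$, $0<m<w_s$.

**Definition 2.2.** The *capping set* $\mathcal M$ consists of those $m\in(0,w_s)$ for which, starting from $W_0=M_0=m$, some optimal strategy keeps $M_t=m$ until $\tau_\alpha$. A *critical high-water mark* is a number $m^*\in(0,w_s)$ such that $\mathcal M=(0,m^*]$.

We use the notation
$$\delta=\frac12\Big(\frac{\mu-r}{\sigma}\Big)^2,\qquad \nu=\frac\lambda\delta,\qquad \alpha_c=\frac1{1+\nu},\qquad b(w)=\frac{c(w)-rw}{\delta},$$
and, for $\beta\in\mathbf R$,
$$\mathcal L^\beta f=\big((\mu-r)\beta-\delta b(w)\big)f_w+\tfrac12\sigma^2\beta^2f_{ww}-\lambda f.$$

## 3. Verification theorem

In Section 3.1, we construct solutions of $\min_\beta\mathcal L^\beta f=0$ whose minimizer vanishes at a given *ceiling* $\ell$. This boundary condition appears in Bayraktar and Young (2008) and Angoshtari et al. (2016a). In Section 3.2, we choose the ceiling as a function of maximum wealth.

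### *3.1 Solutions with a fixed ceiling*

For $0\le\ell<w_s$, let $X(s,\ell)$ and $\Gamma(s,\ell)$ solve
$$X'=-U,\qquad \Gamma'=U-\Gamma,\qquad U:=b(X)-\nu\Gamma,\qquad X(0)=\ell,\quad \Gamma(0)=b(\ell)/\nu,\tag{3.1}$$
in which primes on $X,\Gamma,U$ denote derivatives in $s$. Then $U(0)=0$ and
$$\Gamma'=b(X)-(1+\nu)\Gamma,\qquad U'=b(X)-\big(1+\nu+b'(X)\big)U.\tag{3.2}$$
While $X\ge0$, it follows that $\Gamma>0$, that $U>0$ for $s>0$, and that $U$ is bounded away from zero for $s\ge1$. Thus, $X$ decreases strictly and reaches each $x\in[0,\ell]$ at a unique time $s(x,\ell)$.

Let $g(x,\ell)$ and $u(x,\ell)$ be the values of $\Gamma$ and $U$ at that time, and put $k=1/g$. These functions are continuous on $T=\{0\le x\le\ell<w_s\}$. For $x<\ell$, they are $C^2$ and satisfy
$$g_x=\frac gu-1,\qquad u=b(x)-\nu g.\tag{3.3}$$

Let $\kappa=\max_{[0,w_s]}\max(-b',0)$. The ratio $v=U/\Gamma$ solves $v'=(v+\nu)(1-v)-b'(X)v$ with $v(0)=0$, so $0\le v\le1+\kappa$. Because $bk=\nu+v$,
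$$\frac{\nu}{b(x)}\le k(x,\ell)\le\frac{\nu+1+\kappa}{b(x)}.\tag{3.4}$$

By Liouville's formula, the Jacobian $J=X'\Gamma_\ell-\Gamma'X_\ell$ equals
$$J(s,\ell)=\frac{b(\ell)}\nu\exp\Big(-\int_0^s\big(1+\nu+b'(X)\big)ds'\Big).\tag{3.5}$$
The chain rule gives $g_\ell=-J/U<0$, so $k$ and $u$ increase strictly with $\ell$. Define
$$I(x,\ell)=\int_x^\ell k_\ell(t,\ell)\,dt=\int_0^{s(x,\ell)}\frac J{\Gamma^2}\,ds.\tag{3.6}$$
The last expression shows that $I$ is continuous on $T$ and $C^1$ for $x<\ell$. Note that $g(x,\ell)$ and $I(x,\ell)$ depend only on the restriction of $b$ to $[x,\ell]$.

Finally, let $H(x,\ell)=\exp\big(-\int_0^xk(t,\ell)\,dt\big)$. This function is $C^1$ on $T$ and $C^2$ for $x<\ell$, where (3.3) yields
$$\mathcal L^\beta H=\frac{\sigma^2kH}{2u}\Big(\beta-\frac{\mu-r}{\sigma^2}\,u\Big)^2\ge0.\tag{3.7}$$

### *3.2 The optimal ceiling*

For $0<m\le\ell<w_s$, define the positive, continuous function
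$$R(m,\ell)=\frac{\alpha\,k(\alpha m,\ell)}{I(\alpha m,\ell)-I(m,\ell)}.$$
A *ceiling function* on a subinterval of $(0,w_s)$ is a locally Lipschitz function $L$ such that $m\le L(m)<w_s$ and, almost everywhere,
$$L'(m)\le R(m,L(m)),\quad\text{with equality where }L(m)>m.\tag{3.8}$$
This is a reflection problem in the sense of Skorokhod (1961), run backward in $m$. It is reminiscent of the maximality principle of Peskir (1998) for stopping a running maximum.

Because $L'=1$ almost everywhere on $\{L(m)=m\}$, every ceiling function is increasing. Put $V(m)=\int_{\alpha m}^mk(x,L(m))\,dx$. Differentiating and using (3.8), we obtain, almost everywhere,
$$V'(m)\le k(m,L(m)),\quad\text{with equality where }L(m)>m.\tag{3.9}$$

**Lemma 3.1.**

(i) *There is a ceiling function on $(0,w_s)$.*

(ii) *Two ceiling functions on $[p,q]$ that agree at $q$ agree on $[p,q]$.*

(iii) *If $L$ is a ceiling function on $(0,w_s)$, then $\{m:L(m)=m\}$ is non-empty, and $R(m,m)\ge1$ on this set.*

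*Proof.* See Appendix A. $\square$

**Theorem 3.2.** *Let $L$ be a ceiling function on $(0,w_s)$. Then*
$$\phi(w,m)=\exp\Big(-\int_{\alpha m}^wk(x,L(m))\,dx\Big),\tag{3.10}$$
*and, until drawdown or the safe level is reached, an optimal strategy is given in feedback form by*
$$\pi^*(w,m)=\frac{\mu-r}{\sigma^2}\,u(w,L(m)).$$
*Moreover, $\mathcal M=\{m:L(m)=m\}$. If $m\notin\mathcal M$ and $w>\alpha m$, then every strategy that caps wealth at $m$ is strictly suboptimal.*

*Proof.* Write $h(w,m)=H(w,L(m))/H(\alpha m,L(m))$ for the right side of (3.10). For almost every $m$,
$$\partial_m\ln h(w,m)=\alpha k(\alpha m,L)-L'\,\big[I(\alpha m,L)-I(w,L)\big].\tag{3.11}$$
Since $L'>0$ and $I$ decreases in its first argument, (3.8) shows that (3.11) is non-negative for $w\le m$. It vanishes at $w=m$ if $L(m)>m$.

*Lower bound.* We adapt the proof of Theorem 3.1 of Angoshtari et al. (2016a). Fix an admissible strategy, $z\in(m,w_s)$, and $\eta\in(0,\alpha m/2)$. Stop at $\tau_\alpha$ or when wealth reaches $z$, whichever comes first.

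Until then, $(W_t-\eta,L(M_t))$ stays in a compact set on which $H$ is $C^2$. The processes $L(M_t)$ and $H(\alpha M_t,L(M_t))$ are continuous and of finite variation. Thus, Itô's formula applies to $e^{-\lambda t}h(W_t-\eta,M_t)$. The $dM$ term is non-negative by (3.11). By (3.4), (3.7), and the Lipschitz continuity of $b$, the drift is at least $-C\eta e^{-\lambda t}$, with $C$ independent of $\eta$. The stopped process is bounded, so localization and $\eta\to0$ give
$$h(w,m)\le\mathbf E^{w,m}\big[e^{-\lambda\tau_\alpha}\big]+h(z,z).$$
By (3.4), $h(z,z)\le\exp(-\nu\int_{\alpha z}^zdx/b)$. This bound tends to zero as $z\to w_s$, because $b$ is Lipschitz and $b(w_s)=0$. Hence, $h\le\phi$.

For a strategy that caps wealth at $m$, there is no $dM$ term, and the same argument gives the lower bound $H(w,m)/H(\alpha m,m)$. This is strictly greater than $h(w,m)$ if $L(m)>m$ and $w>\alpha m$.

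*Attainment when $L(m)=m$.* Let $Y$ start at $s(w,m)$ and solve
$$dY_t=\delta\big(\nu-1+b'(X(Y_t,m))\big)dt-\sqrt{2\delta}\,dB_t,$$
with reflection at $0$, until it reaches $s(\alpha m,m)$. The drift is Lipschitz, so a strong solution exists. Put $W_t=X(Y_t,m)\le m$. Because $X'(0)=0$, the reflection does not contribute to $dW$, and (3.2) gives
$$dW_t=\delta\big(2U-b(W_t)\big)dt+\sqrt{2\delta}\,U\,dB_t.$$
This is the wealth equation under $\pi^*$. The function $f(s)=h(X(s,m),m)$ is a constant multiple of $e^s\Gamma$, so $f'(0)=0$ and $f''+(\nu-1+b'(X))f'=\nu f$. Therefore, $e^{-\lambda t}h(W_t,m)$, stopped at $\tau_\alpha$, is a bounded martingale. The strategy attains $h$ and caps wealth at $m$.

*Attainment when $L(m)>m$.* Let $m^+$ be the first point above $m$ in $\{t:L(t)=t\}\cup\{w_s\}$. While maximum wealth is below $m^+$, the feedback $\pi^*$ is bounded and locally Lipschitz. Thus, the wealth equation has a strong solution until $\tau_\alpha$ or until $W=M=m^+$. By (3.7) and (3.11), $e^{-\lambda t}h(W_t,M_t)$ is a bounded martingale up to that time. If $m^+<w_s$, continue from $(m^+,m^+)$ as in the preceding paragraph. If $m^+=w_s$, invest nothing in the risky asset, and recall that $h(z,z)\to0$. In both cases, $h$ is attained. $\square$

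Theorem 3.2 shows that the ceiling function on $(0,w_s)$ is unique and that $\mathcal M$ is closed in $(0,w_s)$. Under $\pi^*$, maximum wealth can rise to the next point of $\mathcal M$ but never beyond it.

## 4. The capping set when $\alpha\ge\alpha_c$

In this section, we show that concavity produces a critical high-water mark when $\alpha\ge\alpha_c$. Define
$$N(x,\ell)=g(x,\ell)\,I(x,\ell),\qquad Z(x,\ell)=\nu g(x,\ell)+b(\ell)N(x,\ell).$$
For an individual at her ceiling $\ell$ with drawdown level $x$, the quantity $N$ is the rise in the drawdown level that offsets a unit rise in the ceiling. Note that
$$R(m,m)=\frac{\alpha}{N(\alpha m,m)}.\tag{4.1}$$

**Lemma 4.1.** *Let $0\le x<\ell<w_s$.*

(i) *If $b'\ge0$ on $[0,\ell]$, then $N(x,\ell)<\alpha_c$.*

(ii) *If $b$ is concave, then $Z\ge b(x)$, $Z_x\ge b'(\ell)$, and $Z_\ell\ge0$.*

*Proof.* Regard $N$ and $Z$ as functions of $s$ along (3.1). By (3.2), $\Gamma$ solves
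$$f''+\big(1+\nu+b'(X)\big)f'+b'(X)f=0.\tag{4.2}$$
By (3.5), (3.6), and reduction of order, $N=\Gamma\int_0^sJ/\Gamma^2$ also solves (4.2), with $N(0)=0$ and $N'(0)=1$.

(i) We have $N'+N=UI+J/\Gamma>0$. Hence,
$$\big(N'+(1+\nu)N\big)'=-b'(X)(N'+N)\le0.$$
It follows that $N'+(1+\nu)N\le1$, so $N\le\alpha_c(1-e^{-(1+\nu)s})<\alpha_c$.

(ii) The function $Z$ solves (4.2), with $Z(0)=b(\ell)$, $Z'(0)=0$, and, thus, $Z''(0)=-b'(\ell)b(\ell)$. Change variables to $x$, using (3.2) and $U'(0)=b(\ell)$, to obtain
$$u^2Z_{xx}=bZ_x-b'Z,\qquad Z(\ell,\ell)=b(\ell),\qquad Z_x(\ell-,\ell)=b'(\ell).$$
Put $P=Z/b(x)>0$ and $\Omega=b'Z-bZ_x=-u^2Z_{xx}$. Then $P=1$ and $\Omega=0$ at $x=\ell$, and
$$-P_x=\frac{\Omega}{b^2},\qquad -\Omega_x=-bb''P-\frac b{u^2}\,\Omega.\tag{4.3}$$
If $\Omega$ were negative at some point, it would decrease from there up to $\ell$, which is impossible. Thus, $\Omega\ge0$. Consequently, $P\ge1$ and $Z_{xx}\le0$, which prove the first two inequalities.

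For the third, let $\ell_1<\ell_2$, and let $\Delta P$ and $\Delta\Omega$ be the values for $\ell_2$ minus those for $\ell_1$. Both differences are non-negative at $x=\ell_1$. Because $u(x,\ell_1)<u(x,\ell_2)$ and $\Omega(x,\ell_1)\ge0$, (4.3) gives
$$-(\Delta P)_x=\frac{\Delta\Omega}{b^2},\qquad -(\Delta\Omega)_x\ge-bb''\,\Delta P-\frac{b}{u(x,\ell_2)^2}\,\Delta\Omega.$$
The coefficients are continuous on $[0,\ell_1]$, and the off-diagonal coefficients $1/b^2$ and $-bb''$ are non-negative. Such a linear system preserves non-negativity as $x$ decreases. Hence, $\Delta P\ge0$, and $Z_\ell\ge0$. $\square$

**Theorem 4.2.** *Suppose $c$ is concave and satisfies Assumption 2.1. If $\alpha\ge\alpha_c$, or if $c'(0)\le r$, then $\mathcal M=(0,m^*]$ for some $m^*\in(0,w_s)$.*

*Proof.* Put $n(m)=N(\alpha m,m)$. We first show that $n(m)=\alpha$ implies $n'(m)>0$.

At such a point, $b'(m)\le0$. This is immediate if $c'(0)\le r$. If $\alpha\ge\alpha_c$, it follows from concavity and Lemma 4.1(i).

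Evaluate the following expressions at $(x,\ell)=(\alpha m,m)$. By Lemma 4.1(ii),
$$b(\ell)N_\ell\ge-\nu g_\ell-b'(\ell)N>0,\qquad b(\ell)N_x\ge b'(\ell)-\nu g_x.\tag{4.4}$$
Since $N=\alpha$, we have $n'=N_\ell+NN_x$, which is positive if $N_x\ge0$. If $N_x<0$, combine (4.4) with the identity $gN_x=g_\ell+Ng_x$ to get
$$b(\ell)\,n'\ge-\nu(g_\ell+Ng_x)=-\nu gN_x>0.$$

Next, $n(0+)=0$ by continuity of $N$ on $T$. Also, $Z\ge b$ gives $n(m)\ge u(\alpha m,m)/b(m)$. This tends to infinity as $m\to w_s$, because $u$ increases with $\ell$ and $b(w_s)=0$. Therefore, $\{n\le\alpha\}=(0,\hat m]$ for some $\hat m\in(0,w_s)$.

By Lemma 3.1(iii), Theorem 3.2, and (4.1), $\mathcal M$ is a non-empty, relatively closed subset of $(0,\hat m]$. Let $m^*$ be its largest element. Since $R(m,m)\ge1$ on $(0,m^*]$, the identity map is a ceiling function there, and it agrees with $L$ at $m^*$. Lemma 3.1(ii) yields $\mathcal M=(0,m^*]$. $\square$

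**Remark 4.3.** Constant consumption satisfies $c'(0)\le r$. Thus, the critical high-water mark of Angoshtari et al. (2016a) exists for all $\alpha\in(0,1)$, without the hypothesis of their Proposition 5.4.

## 5. The capping set when $\alpha<\alpha_c$

In this section, we prescribe the ceiling function and solve for the consumption rate. We take $b=\varepsilon a$ with $\varepsilon$ small. The offsetting rate $N(x,\ell)$ is then close to $\alpha_c\,b(x)/b(\ell)$. If $a(x)=x^\theta$ with $\alpha^{1-\theta}=\alpha_c$, the individual is nearly indifferent to capping at every $m$. This power is strictly concave and increasing exactly when $\alpha<\alpha_c$. Section 5.1 makes the approximation precise, Section 5.2 corrects $a$ so that a prescribed ceiling equation holds exactly, and Section 5.3 gives the examples.

### *5.1 Small net outflow*

Convergence in $C^\infty$ means convergence in every $C^j$ as $\varepsilon\to0$. A family of functions is *negligible* in $C^j$ if its $C^j$ norm is $O(\varepsilon^i)$ for every $i$. The next lemma is a singular perturbation estimate of a standard kind.

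**Lemma 5.1.** *Let $b=\varepsilon a_\varepsilon$, in which $a_\varepsilon\to a_0>0$ in $C^\infty[p,\bar m]$.*

(i) *For each $\eta>0$, on the set $\{p\le x\le\ell-\eta,\ \ell\le\bar m\}$,*
$$g/\varepsilon\to\alpha_c\,a_0(x)\quad\text{and}\quad\varepsilon I\to1/a_0(\ell)\quad\text{in }C^\infty,$$
*and $g_\ell$ is negligible in every $C^j$.*

(ii) *If $p<p'<\bar m$ and $\psi\ge0$ is smooth with $\psi(\bar m)=0$, then $\varepsilon I\big(m,m+\varepsilon^3\psi(m)^2\big)\to0$ in $C^\infty[p',\bar m]$.*

*Proof.* See Appendix B. $\square$

### *5.2 An inverse problem*

Fix $0<m_1<m_3$, a smooth function $a_0>0$ on $[\alpha m_1,m_3]$, and a smooth function $\psi\ge0$ with $\psi(m_3)=0$. Put
$$L_\varepsilon(m)=m+\varepsilon^3\psi(m)^2,\qquad m_1\le m\le m_3.$$
For small $\varepsilon$, this function is increasing and at most $m_3$. Given a positive function $a$, define
$$\mathcal R_\varepsilon[a](m)=\frac{L_\varepsilon'(m)}{R(m,L_\varepsilon(m))},$$
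in which $R$ is computed with $b=\varepsilon a$. Lemma 5.1 shows that, in $C^\infty[m_1,m_3]$,
$$\mathcal R_\varepsilon[a_0]\to\rho_0,\qquad \rho_0(m):=\frac{\alpha_c\,a_0(\alpha m)}{\alpha\,a_0(m)}.\tag{5.1}$$

**Proposition 5.2.** *Suppose $\rho_\varepsilon\to\rho_0$ in $C^\infty[m_1,m_3]$ and $\rho_\varepsilon=\mathcal R_\varepsilon[a_0]$ on a fixed neighborhood of $m_3$. Then there are smooth functions $a_\varepsilon\to a_0$ in $C^\infty[\alpha m_1,m_3]$ such that $\mathcal R_\varepsilon[a_\varepsilon]=\rho_\varepsilon$ on $[m_1,m_3]$ for all small $\varepsilon$.*

*Proof.* We work from right to left, using the equation at $m$ to determine $a_\varepsilon$ at $\alpha m$. Say that $p\in[\alpha m_1,\alpha m_3)$ is *reached* if there are $a_\varepsilon\to a_0$ in $C^\infty[p,m_3]$ that satisfy the equation on $[p/\alpha,m_3]$. Every $p$ close to $\alpha m_3$ is reached, with $a_\varepsilon=a_0$. It suffices to show that if $p>\alpha m_1$ is reached, then so is $q=\max(\alpha m_1,\sqrt\alpha\,p)$.

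Fix $z$ with $p<z<\min(\alpha m_3,q/\alpha)$, and put $\omega=1/(2+6\nu)$. Let $\mathcal S$ be the set of continuous functions $a$ on $[q,z]$ such that $a=a_\varepsilon$ on $[p,z]$ and $|a-a_0|\le\omega a_0$. For small $\varepsilon$, this set is non-empty, closed, bounded, and convex.

*Step 1: continuation of $g$.* For $a\in\mathcal S$ and $\ell\in[q/\alpha,m_3]$, continue $\gamma=g/\varepsilon$ to the left of $z$ by (3.3), which reads
$$\varepsilon\gamma_x=\frac{(1+\nu)\gamma-a}{a-\nu\gamma}.\tag{5.2}$$
By Lemma 5.1(i), $\gamma$ starts inside the band $|(1+\nu)\gamma-a_0|\le2\omega a_0$. In this band, $a-\nu\gamma\ge\alpha_ca_0/2$. On its upper edge $\gamma_x\ge1/(C\varepsilon)$, and on its lower edge $\gamma_x\le-1/(C\varepsilon)$. Thus, for small $\varepsilon$, the solution remains in the band as $x$ decreases to $q$. Differentiating (3.3) in $\ell$ gives
$$g_\ell(x,\ell)=g_\ell(z,\ell)\exp\Big(-\int_x^z\frac b{u^2}\,dt\Big).$$
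The first factor and all its derivatives are negligible, the exponential is at most one, and $u\ge\varepsilon/C$. By induction, every $\ell$-derivative of $g$ of positive order is negligible in $C^0$.

Taking $j+1$ derivatives in $x$ by means of (5.2) introduces only powers of $1/\varepsilon$ and at most $j$ derivatives of $a$. We conclude that, uniformly for $a\in\mathcal S$ in a bounded subset of $C^j$,
$$g_\ell,\ k_\ell,\text{ and all their }\ell\text{-derivatives are negligible in }C^{j+1}.\tag{5.3}$$

*Step 2: a smoothing map.* For $x\in[q,z]$, put $\Lambda(x)=L_\varepsilon(x/\alpha)$ and
$$y(x)=\frac{\rho_\varepsilon(x/\alpha)}{\varepsilon\Lambda'(x)\Big[I(z,\Lambda(x))+\int_x^zk_\ell(t,\Lambda(x))\,dt-I(x/\alpha,\Lambda(x))\Big]}.$$
The desired equation at $m=x/\alpha$ is equivalent to
$$g(x,\Lambda(x))=\varepsilon y(x).\tag{5.4}$$
The two $I$ terms in $y$ depend only on $a_\varepsilon$ on $[z,m_3]$, which is already known. Define
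$$\mathcal Ta=\nu y+\frac{y}{1+\varepsilon y'-\Lambda'g_\ell(x,\Lambda)}.$$
By (5.3), the integral in $y$ is negligible in $C^{j+2}$. Lemma 5.1 and (5.1) then give $y\to\alpha_ca_0$ in $C^{j+2}$. Therefore, uniformly for $a\in\mathcal S$ in a bounded subset of $C^j$,
$$\mathcal Ta\to(1+\nu)\alpha_ca_0=a_0\quad\text{in }C^{j+1}[q,z].\tag{5.5}$$

On $[p,z]$, equation (5.4) already holds. Differentiating it shows that the denominator in $\mathcal Ta$ equals $1+g_x=g/u$. Hence, $\mathcal Ta=(\nu g+u)/\varepsilon=a$ on $[p,z]$.

*Step 3: the fixed point.* By (5.5) with $j=0$, for small $\varepsilon$ the map $\mathcal T$ sends $\mathcal S$ into a subset of $\mathcal S$ that is bounded in $C^1$. It is continuous in the supremum norm, because solutions of (5.2) and their $\ell$-derivatives depend continuously on $a$. Schauder's theorem gives a fixed point $a$.

Since $\mathcal T$ gains one derivative, $a$ is smooth, and repeated use of (5.5) gives $a\to a_0$ in $C^\infty[q,z]$. Because $a=a_\varepsilon$ on $[p,z]$, it extends $a_\varepsilon$ smoothly.

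It remains to verify (5.4). Both $y$ and $\gamma(x,\Lambda(x))$ solve
$$\varepsilon f'=\frac f{a-\nu f}-1+\Lambda'g_\ell(x,\Lambda),$$
the former because $\mathcal Ta=a$ and the latter by (5.2). For both, $a-\nu f>0$, and they agree at $z$. Thus, they agree on $[q,z]$, and $q$ is reached. $\square$

### *5.3 Prescribing the capping set*

**Theorem 5.3.** *Fix the market, $\lambda>0$, and $\alpha\in(0,1)$. Let $0<m_1<m_2$, let $F$ be a closed subset of $[m_1,m_2]$, and let $0<\eta<r$. There is a $C^\infty$ consumption rate $c$ that satisfies Assumption 2.1, with $w_s>m_2$ and $|c'-r|<\eta$, such that*
$$\mathcal M\cap[m_1,m_2]=F.$$
*In particular, $c$ is strictly increasing. If $\alpha<\alpha_c$, then $c$ can be chosen with $c''<0$ everywhere.*

*Proof.* By increasing $m_2$ and adding the new endpoint to $F$, we may assume that $m_2\in F$. Choose a smooth $\psi\ge0$ whose zero set is $F\cup[m_2,\infty)$. Put
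$$\theta=1-\frac{\ln\alpha_c}{\ln\alpha}.$$
Then $\theta<1$ and $\alpha^{1-\theta}=\alpha_c$, and $\theta>0$ if and only if $\alpha<\alpha_c$.

*The limiting rate.* Let $a_0(x)=x^\theta+d(x)$, in which $d$ is smooth, $d=0$ on $(0,m_2]$, and $d''$ is positive and integrable on $(m_2,\infty)$. If $\theta>0$, also require $d''<\theta(1-\theta)x^{\theta-2}$, so that $a_0''<0$.

On $(m_2,\infty)$, the ratio $d(x)/x$ increases strictly to a finite positive limit. Hence, $a_0(x)/x^\theta$ increases strictly there, and (5.1) gives
$$\rho_0(m)=\frac{a_0(\alpha m)/(\alpha m)^\theta}{a_0(m)/m^\theta}\ \begin{cases}=1,&m\le m_2,\\<1,&m>m_2.\end{cases}$$
Since $a_0(x)/x$ has a finite positive limit, we can fix $m_3>m_2$ so large that
$$\nu\int_{m_2}^{m_3}\frac{dx}{a_0}>(\nu+2)\int_{\alpha m_3}^{m_3}\frac{dx}{a_0}.\tag{5.6}$$
Indeed, the left side tends to infinity with $m_3$, and the right side stays bounded.

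*The exact rate.* Let $\chi$ be smooth, with values in $[0,1]$, equal to $0$ near $[m_1,m_2]$ and to $1$ near $m_3$. Put
$$\rho_\varepsilon=(1-\chi)\rho_0+\chi\,\mathcal R_\varepsilon[a_0].$$
For small $\varepsilon$, we have $\rho_\varepsilon\le1$ on $[m_1,m_3]$, with equality on $[m_1,m_2]$. Let $a_\varepsilon$ be given by Proposition 5.2.

Extend $a_\varepsilon$ smoothly to $[0,\infty)$, with derivative bounded uniformly in $\varepsilon$, so that it is positive on some interval $[0,w_s)$ with $w_s>m_3$ and negative beyond $w_s$. If $\theta>0$, then $a_\varepsilon''<0<a_\varepsilon'$ on $[\alpha m_1,m_3]$ for small $\varepsilon$, and the extension can be chosen with $a_\varepsilon''<0$ everywhere. To the right, let the slope decrease to $-1$. To the left, stay close to the tangent line at $\alpha m_1$, whose intercept tends to $(1-\theta)(\alpha m_1)^\theta>0$.

Set $c(w)=rw+\delta\varepsilon a_\varepsilon(w)$. For small $\varepsilon$, this rate satisfies Assumption 2.1, $|c'-r|<\eta$, and $\kappa\le1$.

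*Its capping set.* By construction, $L_\varepsilon'\le R(m,L_\varepsilon)$ on $[m_1,m_3]$. Equality holds on $[m_1,m_2]$, which contains every point at which $L_\varepsilon(m)>m$. Thus, $L_\varepsilon$ is a ceiling function on $[m_1,m_3]$.

Let $L$ be the ceiling function on $(0,w_s)$. If $L(m)>m$ throughout $[m_2,m_3]$, then (3.4) and (3.9) imply
$$\nu\int_{m_2}^{m_3}\frac{dx}b\le V(m_3)-V(m_2)\le V(m_3)\le(\nu+2)\int_{\alpha m_3}^{m_3}\frac{dx}b.$$
For small $\varepsilon$, this contradicts (5.6). Hence, $L(m_0)=m_0=L_\varepsilon(m_0)$ for some $m_0\in[m_2,m_3]$. By Lemma 3.1(ii), $L=L_\varepsilon$ on $[m_1,m_0]$. Theorem 3.2 now identifies $\mathcal M\cap[m_1,m_2]$ with the zero set of $\psi$ in that interval, which is $F$. $\square$

Theorems 4.2 and 5.3 combine to give a sharp criterion.

**Corollary 5.4.** *Every increasing, concave consumption rate that satisfies Assumption 2.1 has a critical high-water mark if and only if $\alpha\ge\delta/(\lambda+\delta)$.*

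The other hypotheses of Theorem 4.2 are also sharp. Concavity cannot be dropped for any $\alpha$. When $\alpha<\alpha_c$, the condition $c'(0)\le r$ cannot be relaxed to $c'(0)\le r+\eta$ for any $\eta>0$.

**Example 5.5.** Angoshtari et al. (2016a) illustrate their results with $r=\lambda=0.04$, $\sigma=0.20$, and $\alpha=0.5$. For their first choice, $\mu=0.06$, we have $\alpha_c=1/9$, so every concave rate satisfying Assumption 2.1 has a critical high-water mark. For their second choice, $\mu=0.12$, we have $\alpha_c=2/3$ and $\theta\approx0.415$. In that market, any closed subset of $[m_1,m_2]$ is realized by a concave rate that is close to $rw+\delta\varepsilon w^\theta$ on that interval.

**Remark 5.6.** Theorem 5.3 prescribes $\mathcal M$ only on $[m_1,m_2]$. The examples have small net outflow, so $\phi(m,m)$ is small on that interval by (3.4). The theorem concerns the form of the optimal strategy; it does not assert that a single-threshold strategy incurs a large loss.

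## 6. Summary and Conclusions

We studied the set of maxima at which an individual should cap her wealth in order to minimize the probability of lifetime drawdown. For consumption rates that satisfy Assumption 2.1, the results are as follows.

- If consumption is concave, and either $\alpha\ge\delta/(\lambda+\delta)$ or $c'(0)\le r$, then there is one critical high-water mark.
- If $\alpha<\delta/(\lambda+\delta)$, then on any given compact interval of positive wealth levels, smooth, increasing, strictly concave rates realize every closed set as the capping set.
- Without concavity, smooth, increasing rates do the same for every $\alpha\in(0,1)$.

The constant $\delta/(\lambda+\delta)$ has a simple meaning. While net outflow is non-decreasing in wealth, a unit rise in the ceiling compensates for a rise of less than $\delta/(\lambda+\delta)$ in the drawdown level, whereas a unit rise in the maximum raises that level by $\alpha$. When $\alpha$ is at least this constant, a marginal new peak is not worthwhile on that range. When $\alpha$ is smaller, a concave rate can balance the two effects over a whole interval, and small changes in consumption then decide where the individual caps her wealth.

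## Appendix A: Proof of Lemma 3.1

(i) For large $j$, put $z_j=w_s-1/j$. Consider the continuous functions $L$ on $[1/j,z_j]$ with $m\le L(m)\le z_j$. The map that sends $L$ to
$$m\mapsto\max_{m\le t\le z_j}\Big\{t-\int_m^tR(x,L(x))\,dx\Big\}$$
is continuous and takes this closed, convex set into an equi-Lipschitz subset of itself. Let $L_j$ be a fixed point given by Schauder's theorem. Then
$$L_j(m)+\int_m^{z_j}R(x,L_j(x))\,dx=\max_{m\le t\le z_j}\Big\{t+\int_t^{z_j}R(x,L_j(x))\,dx\Big\}.$$
The right side is non-increasing in $m$, and it is locally constant where $L_j(m)>m$. Thus, $L_j$ is a ceiling function.

We claim that $\limsup_jL_j(p)<w_s$ for every $p\in(0,w_s)$. Otherwise, $L_j(p)\to w_s$ along a subsequence. Fix $q\in(p,w_s)$. Eventually $L_j(m)>m$ on $[p,q]$, so (3.9) holds there with equality. By monotonicity and (3.4), the limit $k_*(x)=\lim_{\ell\to w_s}k(x,\ell)$ exists and is positive and bounded on $[0,q]$. Integrate (3.9) and pass to the limit to get
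$$\int_{\alpha q}^qk_*-\int_{\alpha p}^pk_*=\int_p^qk_*.$$
This says that $\int_{\alpha p}^{\alpha q}k_*=0$, a contradiction.

It follows that the $L_j$ are locally equi-Lipschitz, and a subsequence converges locally uniformly to some $L<w_s$. The monotonicity and local constancy above pass to the limit on compact intervals, so $L$ is a ceiling function on $(0,w_s)$.

(ii) If the two functions differ, then, after relabeling, $L_1>L_2$ on some interval $[p',q')$, with $L_1(q')=L_2(q')$. On this interval, $V_1-V_2>0$. Because $L_1(m)>m$ there, (3.9) gives
$$(V_1-V_2)'\ge k(m,L_1)-k(m,L_2)>0.$$
This contradicts $V_1(q')=V_2(q')$.

(iii) Suppose $L(m)>m$ for all $m$, and put $k_0=k(0,L(0+))>0$. The definition of $V$ and the continuity of $k$ give $V(m)/m\to(1-\alpha)k_0$ as $m\to0$. In particular, $V(0+)=0$, and equality in (3.9) gives $V(m)/m\to k_0$. These limits differ, so $L(m)=m$ for some $m$.

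At any such point, for $t>m$,
$$t-m\le L(t)-L(m)\le\int_m^tR(x,L(x))\,dx.$$
Divide by $t-m$ and let $t\downarrow m$ to obtain $R(m,m)\ge1$. $\square$

## Appendix B: Proof of Lemma 5.1

Write $a=a_\varepsilon$, and let $\bar\Gamma,\bar U,\bar J$ denote $\Gamma,U,J$ divided by $\varepsilon$. Constants are independent of small $\varepsilon$. Equations (3.1) and (3.2) become
$$X'=-\varepsilon\bar U,\qquad \bar\Gamma'=a(X)-(1+\nu)\bar\Gamma,\qquad \bar U'=a(X)-\big(1+\nu+\varepsilon a'(X)\big)\bar U,$$
with $\bar U=a(X)-\nu\bar\Gamma$. While $X\ge p$, the function $\bar\Gamma$ lies between two positive constants. Also, $\bar U$ is bounded, and it is bounded away from zero for $s\ge1$. Thus, only times $s\le C/\varepsilon$ occur, and $s(x,\ell)\ge1/(C\varepsilon)$ on the set in (i).

*Derivatives of the flow.* We show by induction on $j\ge1$ that $\xi=\partial_\ell^jX$ and $\zeta=\partial_\ell^j\bar\Gamma$ are bounded. Their initial values are bounded, and the induction hypothesis gives
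$$|\xi'|\le C\varepsilon(1+|\xi|+|\zeta|),\qquad|\zeta'+(1+\nu)\zeta|\le C(1+|\xi|).$$
The second inequality yields $|\zeta(s)|\le C(1+\sup_{[0,s]}|\xi|)$. Gronwall's inequality applied to the first then bounds $\xi$, and hence $\zeta$, for $s\le C/\varepsilon$.

The differential equations now bound all mixed derivatives in $(s,\ell)$. By (3.5) and $\varepsilon s\le C$, every derivative of $\bar J$ is $O(e^{-(1+\nu)s})$.

*The functions $g_\ell$ and $I$.* On the set in (i), we have $|X'|\ge\varepsilon/C$, so each derivative of $s(x,\ell)$ is bounded by a power of $1/\varepsilon$. Therefore, $g_\ell=-\bar J/\bar U$ is negligible in every $C^j$. Similarly, when we differentiate
$$\varepsilon I=\int_0^{s(x,\ell)}\bar J/\bar\Gamma^2\,ds,$$
all terms arising from the upper limit are negligible. Hence, $\varepsilon I$ is bounded in every $C^j$.

For fixed $s$, the limits as $\varepsilon\to0$ are
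$$\bar\Gamma_0=a_0(\ell)\,\frac{\nu+e^{-(1+\nu)s}}{\nu(1+\nu)},\qquad \bar J_0=\frac{a_0(\ell)}\nu\,e^{-(1+\nu)s}=-\bar\Gamma_0'.$$
By dominated convergence, $\varepsilon I\to1/\bar\Gamma_0(\infty)-1/\bar\Gamma_0(0)=1/a_0(\ell)$. The derivative bounds upgrade this to convergence in $C^\infty$.

*The function $g$.* In the time $t=\varepsilon s$,
$$\varepsilon\,\partial_t\bar\Gamma=a(X)-(1+\nu)\bar\Gamma,\qquad\partial_tX=\nu\bar\Gamma-a(X).$$
Suppose that the first $j$ derivatives of $X$ in $t$ are bounded on $t\ge t_0$ for every $t_0>0$; this holds for $j=1$. Then $f=\partial_t^j\bar\Gamma$ satisfies $\varepsilon\,\partial_tf=-(1+\nu)f+O(1)$ on $t\ge t_0$, with $f(t_0)=O(\varepsilon^{-j})$. Thus, $f$ is bounded on $t\ge2t_0$, and so is $\partial_t^{j+1}X$.

By induction, all $t$-derivatives are bounded away from $t=0$. Since $|\partial_tX|$ is bounded below there, all $x$-derivatives of $g/\varepsilon$ are bounded on the set in (i). Derivatives that involve $\ell$ are negligible. The case $j=1$ gives $g/\varepsilon=\alpha_c\,a(x)+O(\varepsilon)$, which completes the proof of (i).

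*Part (ii).* Because $\bar U(0)=0$ and $\bar U'(0)=a(\ell)$, we can write $\ell-X(s,\ell)=\varepsilon s^2Q(s,\ell)$ for $0\le s\le1$. Here, $Q$ is bounded in every $C^j$, and $Q(0,\ell)=a(\ell)/2$. The time $s=s(m,m+\varepsilon^3\psi(m)^2)$ solves
$$s\sqrt{Q\big(s,\,m+\varepsilon^3\psi(m)^2\big)}=\varepsilon\psi(m).$$
By the implicit function theorem, this time is a smooth function of $m$ that tends to zero in $C^\infty$. Substituting it into the integral for $\varepsilon I$ proves (ii). $\square$
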